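# Robustifying Learning-Augmented Caching Optimally in Constant Time per Request

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustification framework protects a learning-augmented caching algorithm against bad predictions. For a cache of size $k$, the Guard framework of Chen et al. keeps 1-consistency with $O(1)$ overhead per request, but its robustness is $2H_{k-1}+2$. Later work reaches $H_k+O(1)$, and then the optimal $H_k$, with overhead that grows with $k$. We present Shield, a black-box framework that preserves 1-consistency, is $H_k$-robust, and adds $O(1)$ worst-case time per request and $O(k)$ words of memory. It also preserves the base algorithm's excess over the optimum up to a constant factor. The main ingredient is an $H_k$-competitive algorithm for classical caching with $O(1)$ worst-case time per request. The best previous bound was $O(\log k/\log\log k)$.

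## 1 Introduction

In *caching*, or *paging*, requests are served from a cache of $k$ pages, and each request to an absent page costs one miss. Belady's rule solves the offline problem [3]. Online, the best randomized competitive ratio is $H_k=\sum_{i=1}^k 1/i$ [9, 11]. The simple Marker algorithm is only $(2H_k-1)$-competitive [1, 9], and the known optimal algorithms are slower. Partition [11] was followed by Equitable [1], which takes $O(k^2)$ time per request, and by OnlineMin [4], which takes $O(\log k/\log\log k)$ time on a word RAM.

*Learning-augmented* algorithms also receive predictions [10]. Ideally they are optimal when the predictions are perfect, remain $H_k$-competitive when the predictions are arbitrary, and spend little time on this protection.

### 1.1 Related Work

**Marking-based methods** restrict evictions within phases [10, 14]. The phase-based framework Guard [5] is our starting point. It combines 1-consistency, robustness $2H_{k-1}+2$, and $O(1)$ overhead. Its authors ask whether robustness can approach the lower bound without increasing the base algorithm's time complexity. They suggest that even $H_k+O(1)$ may come with superconstant overhead [5, Sec. 6 and App. L].

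**Work-function methods** build on the optimal classical algorithms. RPB-OM [6] uses OnlineMin to obtain 1-consistency and robustness $H_k+O(1)$, with $O(\log k)$ overhead.

**Switching-based methods** alternate between a predictive policy and a classical one [15, 19]. The closest result is due to Skachkov et al. [16], who obtain 1-consistency, $H_k$-robustness, and asymptotically optimal smoothness for next-request-time predictions. They simulate Equitable and maintain the optimal cost of every prefix. Substituting OnlineMin would still not give a constant time bound.

The remaining question is: *can optimal consistency and optimal robustness be obtained together with constant overhead?*

### 1.2 Our Contributions

**A constant-time optimal classical algorithm.** We construct FastTier, an $H_k$-competitive algorithm with $O(1)$ worst-case time per request and $O(k)$ space (Theorem 3.6). To our knowledge, no $H_k$-competitive algorithm with even constant amortized time was known.

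**A new framework.** Using FastTier, we answer the question above.

**Theorem 1.1.** *Fix $\varepsilon\in(0,1]$. Let $k\ge2$, and let A be any online caching algorithm, using any type of predictions. On every input, Shield&A satisfies the following.*

1. *If A is optimal, then so is Shield&A.*
2. *Its expected cost is at most $H_k\,\mathrm{OPT}$ for $k\ge9$, and at most $H_k\,\mathrm{OPT}+2$ for $k\le8$.*
3. *With $\Gamma=\mathbb E[\mathrm A]-\mathrm{OPT}$, its expected cost is at most $\mathrm{OPT}+\min\{O(\Gamma),\ (1+\varepsilon)\Gamma+O(k)\}$.*
4. *Besides running A, it uses $O(1)$ worst-case time per request, $O(k)$ words, and $O(k)$ initialization time.*

*The hidden constants depend only on $\varepsilon$.*

An additive term for small $k$ cannot be avoided entirely in this generality. For the base algorithms considered in [5], a variant achieves parts 1, 2 and 4 under perfect-prediction consistency with no additive term (Remark 4.5).

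| Method | Consistency | Robustness | Overhead per request |
|---|---|---|---|
| OnlineMin [4] (no predictions) | $H_k$ | $H_k$ | $O(\log k/\log\log k)$ |
| Guard [5] | 1 | $2H_{k-1}+2$ | $O(1)$ |
| RPB-OM [6] | 1 | $H_k+O(1)$ | $O(\log k)$ |
| Skachkov et al. [16] | 1 | $H_k$ | Equitable and the prefix optimum |
| **Shield** | **1** | $H_k$ | $O(1)$ **worst case** |

## 2 Preliminaries

The request sequence is fixed in advance, and caches start empty. We write $\mathrm A$ for the number of misses of algorithm A, and $\mathrm{OPT}$ for the offline minimum. An algorithm is *$\rho$-competitive* if its expected cost is at most $\rho\,\mathrm{OPT}$ plus a constant independent of the input. *Consistency* is this ratio under perfect predictions, *robustness* is the ratio under arbitrary predictions, and *smoothness* is its dependence on the prediction error.

We represent empty positions by dummy pages that are never requested. We assume that at least $k$ distinct pages are requested, since otherwise no eviction is needed.

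Time is measured on a word RAM. A word has $\Omega(\log k)$ bits and holds a page name or a request counter. Drawing a uniform integer from a range of size $O(k)$ takes one step. As in the overhead bound of [5], so does an access to a dictionary keyed by page names. Our dictionaries hold $O(k)$ keys.

Throughout,
$$\theta=2^{-10},\qquad T=\max\{1,\lfloor k/20\rfloor\},\qquad x^+=\max\{x,0\}.$$
The request sequence is divided into *blocks* of $T$ consecutive requests.

## 3 Online Optimality in Constant Time

We first design an idealized algorithm, Tier, which may load several pages or take a long time on one request. Its state and its Remove operation come from Partition [11], which maintains a chain of random sets. Tier shortens this chain by discarding information about the past. Related "forgiveness" steps have been used to save space [1, 2, 12].

Our rules ensure that every long computation is matched by a proportional saving in expected misses. We can therefore simulate Tier at a fixed speed and evict arbitrarily whenever the simulation falls behind. The savings pay for those evictions.

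### 3.1 Levels and Operations

All pages are partitioned into layers $L_0,\dots,L_G$ and a set $F$. *Level* $g$ keeps a set $K_g$, where
$$K_0\subseteq L_0,\qquad K_g\subseteq E_g:=K_{g-1}\cup L_g\quad(g\ge1).$$
The cache is $V=K_G\cup F$, and $|V|=k$. The *rank* of level $g$ is $j_g=|K_g|$. For $g\ge1$, its *holes* are the pages of $E_g\setminus K_g$, and their number is
$$c_g=j_{g-1}+|L_g|-j_g.$$
Initially $G=0$, $F=\emptyset$, and $K_0$ consists of the $k$ dummies. There are six operations. Levels are renumbered when some are deleted.

- **Open.** Append a level with layer $F$ and kept set $V$. Set $F=\emptyset$.
- **Insert$(p)$**, used when $p\in L_0$, $j_0=0$ and $F=\emptyset$. Delete a uniform page from $K_G$, and move $p$ to $F$.
- **Remove$(p)$**, for $p\in L_a$. Move $p$ to $F$ and set $x=p$. For $g=a,\dots,G$, do the following: if $x\notin K_g$, *redraw* $x$ uniformly from $K_g$; then delete $x$ from $K_g$.
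- **Extend$(g)$**, for $g\ge1$. Let $L=L_{g+1}$ if $g<G$, and $L=F$ otherwise. Draw $Z$ distributed as the number of elements of $L$ in a uniform $c_g$-subset of $E_g\cup L$. Choose distinct holes $u_1,\dots,u_Z$ of level $g$ and distinct pages $v_1,\dots,v_Z\in L$, uniformly and independently. Move the pages of $L$ to $L_g$ and add them to $K_g$. Finally, replace each $v_i$ by $u_i$ wherever it occurs in $K_g,\dots,K_G$.
- **Merge$(g)$**, for $1\le g<G$. Perform Extend$(g)$. Then replace levels $g$ and $g+1$ by one level, with the union of their layers and kept set $K_{g+1}$.
- **Collapse$(g)$.** Replace levels $0,\dots,g$ by a new level 0, with the union of their layers and kept set $K_g$.

Remove lowers $j_a,\dots,j_G$ by one and preserves the hole counts. It loads one page if any redraw occurs, and none otherwise. Extend raises $j_g$ by $|L|$ and also preserves the hole counts. It loads one page for each cached $v_i$. Merge produces a level with $c_g+c_{g+1}$ holes and rank $j_{g+1}$. Open and Collapse load nothing.

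A level is *open* from its creation until the end of that block, and *closed* afterwards. Level 0 is neither. Two consecutive closed levels $g,g+1$ are *crowded* if
$$j_{g+1}\le j_g,\qquad\text{or}\qquad c_g\le2c_{g+1}\ \text{ and }\ j_{g+1}-j_g\le\theta j_g. \tag{1}$$

We assign *extra work* to three of the operations:

- $(X-1)^+$ to a Remove with $X$ redraws;
- $\min\{c_g,c_{g+1}\}$ to Merge$(g)$;
- $(g-2)^+$ to Collapse$(g)$.

Each operation adds its extra work to a counter $w$, initially zero. Let $m$ be the current number of holes in closed levels.

**Algorithm 1 (Tier, on a request to $p$).**

1. Call the request *new* if $p\in L_0$ and $j_0=0$.
2. If level $G$ is open, and either the request is new or $c_G\ge2$, perform Extend$(G)$.
3. If the request is new, perform Open unless level $G$ is open, and then Insert$(p)$. Otherwise perform Remove$(p)$, unless $p\in F$.
4. If the request ends a block, close the open level, if any.
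5. If $G\ge1$ and $j_1=0$, perform Collapse$(1)$.
6. While a crowded pair exists, take the lowest one, $g,g+1$. If $j_{g+1}=1$ or $\min\{c_g,c_{g+1}\}\ge2j_{g+1}$, perform Collapse$(g+1)$. Otherwise perform Merge$(g)$, whose result is closed.
7. If $m+w\ge2k/\theta$, perform Collapse$(g)$, where $g$ is the number of closed levels, and set $w=0$.
8. If the request ends a block, set $w=0$.

**Lemma 3.1.** *From Line 6 until the next request, every level $g\ge1$ has $c_g\ge1$ and $1\le j_g\le k$. There are always $O(k)$ holes and $O(\log^2k)$ levels.*

*Proof.* The level opened in the current block has rank $k-1$ after Insert and loses at most one per request. Its rank thus stays at least $k-T\ge1$ throughout the block. Between requests no pair is crowded, so the ranks of closed levels strictly increase with $g$. Among levels $g\ge1$, Remove can therefore bring only level 1 to rank zero, and Line 5 then deletes it. Merge retains the upper rank. This proves the first claim by induction, and shows that every redraw is from a nonempty set.

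Line 7 ensures $m<2k/\theta$ between requests, and the open level has at most $T$ holes. An uncrowded pair of closed levels satisfies $j_{g+1}>(1+\theta)j_g$ or $c_{g+1}<c_g/2$. The first alternative holds for $O(\log k)$ pairs in total. The second holds for $O(\log k)$ pairs in a row. ∎

The *history* records which levels redrew in each Remove so far. For a fixed request sequence, it determines the layers, the ranks, $w$, and the next operation.

**Lemma 3.2.** *Between operations, for each $g\ge1$, the set $K_g$ is a uniform $j_g$-subset of $E_g$, conditionally on the history and on $K_0,\dots,K_{g-1}$.*

The proof checks each operation and is given in Appendix A.

### 3.2 Paying for Misses and Work Together

**Lemma 3.3.** *In every execution, the number $M$ of new requests is at most $\mathrm{OPT}-k$.*

*Proof.* Let $O$ be the optimal algorithm's cache. Put $S_g=L_0\cup\dots\cup L_g$ and
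$$D=\max_{0\le g\le G}\bigl(|O\cap S_g|-j_g\bigr).$$
Since $j_G=k-|F|$, we have $D\ge0$. When the $k$-th distinct page has just been served, no request has been new, the optimum has paid $k$, and $D=0$.

On each later request let the optimum move first. A miss raises $D$ by at most one, and afterwards $p\in O$. No operation of Tier raises $D$:

- Remove leaves every term unchanged.
- Extend adds equally to $|S_g|$ and $j_g$, so no term increases.
- Deleting levels deletes terms.
- Open adds a term equal to zero.

Before Insert, the term $g=0$ is at least one. Insert lowers every term with $g<G$ by one, and the last term is zero before and after. Hence each Insert lowers $D$ by one, and the claim follows. ∎

**Theorem 3.4.** *Let $\mathrm{Loads}$ be the number of pages loaded by Tier, and let $W$ be its total extra work. Then*
$$\mathbb E[\mathrm{Loads}+\theta W]\le k+H_k(\mathrm{OPT}-k).$$

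*Proof.* Define
$$\varphi(c,j)=\sum_{i=1}^j\frac c{c+i},\qquad
\Psi=j_0+\sum_{g=1}^G\bigl(\varphi(c_g,j_g)+\theta(c_g-1)^+\bigr)+\theta w .$$
The potential $\Psi$ starts at $k$ and is nonnegative. The *amortized cost* of an operation is its number of loads, plus $\theta$ times its extra work, plus the change in $\Psi$. A unit of extra work thus contributes $2\theta$, since it also increases $w$. All expectations below are conditional on the history before the operation.

**Remove.** By Lemma 3.2, each level $g\ge\max\{a,1\}$ redraws with probability $c_g/(c_g+j_g)$. This equals the decrease in $\varphi(c_g,j_g)$. If $a=0$, level 0 redraws at most once and $j_0$ decreases by one. These decreases total at least $\mathbb E[X]$. Since $\mathbf 1[X\ge1]+2\theta(X-1)^+\le X$, the expected amortized cost is at most zero.

**Open, Insert, and Line 2.** Consider a block with $c\ge1$ new requests. Open has amortized cost zero. The $i$-th Insert has amortized cost
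$$1+\varphi(i,k-1)-\varphi(i-1,k)+\theta\,\mathbf 1[i\ge2].$$
These sum to at most $c+\varphi(c,k-1)+\theta(c-1)$. If $c=1$, this equals $H_k$, and Line 2 does nothing in the block.

Suppose $c\ge2$. An Extend in Line 2 with $|F|=s$ loads at most $cs/k$ pages in expectation. It raises $\Psi$ by at most $cs/(k-s)\le2cs/k$. Each request adds at most one page to $F$, so the values of $s$ in the block sum to at most $T\le k/20$. Line 2 therefore contributes at most $3c/20$. On the other hand,
$$cH_k-c-\varphi(c,k-1)=\sum_{i=1}^{k-1}\Bigl(\frac c{1+i}-\frac c{c+i}\Bigr)\ge\frac c2-\frac c{c+1}\ge\frac c6 .$$
As $3/20+\theta<1/6$, these operations contribute at most $cH_k$ in total.

**Merge.** Let the two levels have hole counts $c,c'$ and ranks $j,j'$, in this order. Put
$$\mu=\min\{c,c'\},\qquad d=(j'-j)^+,\qquad f(i)=\frac{cc'}{(c+i)(c'+i)}.$$
Line 6 guarantees $j'\ge2$ and $\mu<2j'$. Condition (1) gives $cd/j\le2\theta\mu$.

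The upper layer has size $s=c'+j'-j\le c'+d$, and $\mathbb E[Z]=cs/(c+c'+j')$. A page $v_i$ is cached only if it belongs to $K_{g+1}$. By Lemma 3.2 this has probability $j'/(c'+j')$. The expected number of loads is thus at most
$$\frac{c(c'+d)}{c+c'+j'}\cdot\frac{j'}{c'+j'}\le j'f(j')+\frac{cd}j. \tag{2}$$
The inequality $(c+i)(c'+i)\ge i(c+c'+i)$ rearranges to
$$\frac c{c+i}+\frac{c'}{c'+i}-\frac{c+c'}{c+c'+i}\ge f(i).$$
Together with $\varphi(c,j')-\varphi(c,j)\le cd/j$, this gives
$$\varphi(c+c',j')-\varphi(c,j)-\varphi(c',j')\le\frac{cd}j-\sum_{i=1}^{j'}f(i). \tag{3}$$
The function $f$ is decreasing. For $1\le i\le\min\{\mu,j'/2\}$ we have $f(i)\ge1/4$ and
$$\frac{f(j')}{f(i)}\le\frac{\mu+i}{\mu+j'}\le\frac56.$$
There are at least $\min\{\mu,j'/3\}\ge\mu/6$ such integers $i$. Hence
$$\sum_{i=1}^{j'}\bigl(f(i)-f(j')\bigr)\ge\frac\mu{144}. \tag{4}$$
The terms $\theta(c_g-1)^+$ increase by $\theta$ in total, and the extra work contributes $2\theta\mu$. By (2)–(4), the expected amortized cost is at most
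$$-\frac\mu{144}+4\theta\mu+\theta+2\theta\mu\le\Bigl(7\theta-\frac1{144}\Bigr)\mu<0.$$

**Collapse in Line 5.** The new $j_0$ is zero and there is no extra work, so the amortized cost is at most zero.

**Collapse in Line 6.** With the notation used for Merge, the new $j_0$ is $j'$. We claim that $\varphi(c,j)+\varphi(c',j')\ge j'$. If $j'=1$, both summands are at least $1/2$. Otherwise $\mu\ge2j'$, so every term with index $i\le j'$ in either sum is at least $2/3$. By (1), $j\ge j'/2$, so there are at least $3j'/2$ such terms. This proves the claim. Each of the levels $1,\dots,g-1$ releases at least $1/2$ more, which covers the contribution $2\theta(g-1)$ of the extra work.

**Lines 7 and 8.** Let $\Lambda$ be the part of $\Psi$ due to $w$ and the $g$ closed levels when Line 7 fires. Then $\Lambda\ge\theta(m+w)\ge2k$ and $\Lambda\ge g/2$. The amortized cost is at most $\theta g+k-\Lambda\le\theta g-\Lambda/2\le0$. Line 8 can only decrease $\Psi$.

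Summing these conditional bounds gives $\mathbb E[\mathrm{Loads}+\theta W]\le k+H_k\mathbb E[M]$. Lemma 3.3 completes the proof. ∎

### 3.3 From Extra Work to Worst-Case Time

**Lemma 3.5.** *After $O(k)$ initialization time, Tier can be run in $O(k)$ space with the following guarantees in every execution. A request with extra work $W_t$ takes at most $C_1(1+W_t)$ steps, and a block takes at most $C_2T$ steps. Here $C_1$ and $C_2$ are absolute constants.*

The implementation relies on the polylogarithmic number of levels. It is given in Appendix B.

**Algorithm 2 (FastTier).** Append the request to a queue. Run Tier on the queued requests for up to $\lambda=\max\{C_1(1+1/\theta),2C_2\}$ steps. Call the request *late* if Tier has not finished it. On a miss, evict an arbitrary page if the request is late. Otherwise evict a page outside Tier's cache.

**Theorem 3.6.** *FastTier has expected cost at most $k+H_k(\mathrm{OPT}-k)$. It uses $O(1)$ worst-case time per request and $O(k)$ space.*

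*Proof.* Let $V_t$ be Tier's cache after request $t$, whether or not the simulation has reached that point. Consider the number of pages of $V_t$ missing from the real cache. Each load of Tier raises it by at most one. A real miss that is not late lowers it by one. A late miss does not raise it, because the loaded page belongs to $V_t$. The real cost is therefore at most $\mathrm{Loads}$ plus the number of late requests.

Take a maximal run of $\ell$ late requests. The queue was empty before the run, and $\lambda\ell$ steps did not suffice to process it. Thus
$$\lambda\ell<C_1\Bigl(\ell+\sum_{t\text{ in the run}}W_t\Bigr),$$
which gives $\ell<\theta\sum_{t\text{ in the run}}W_t$. At most $\theta W$ requests are late, and Theorem 3.4 gives the cost bound.

The run meets at most $\ell/T+2$ blocks, so also $\lambda\ell<C_2(\ell+2T)$. Hence $\ell<2T$, and the queue has size $O(k)$. To find victims in constant time, keep a linked list of the real cache's pages that are outside the simulated cache. Update it whenever a page enters or leaves either cache. ∎

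## 4 Shield: The Robustification Framework

### 4.1 Insights and Overview

Shield simulates A and FastTier on separate caches and *follows* one of them, called the leader. On a miss it evicts a page absent from the leader's updated cache. The following fact is standard [9, 16, 19].

**Lemma 4.1.** *A follower pays at most the misses of its current leaders, plus $k-1$ for each change of leader.*

*Proof.* Count the leader's pages that the follower lacks. A miss of the leader raises this count by at most one, and a miss of the follower lowers it by one. After a change of leader the count is at most $k-1$, since both caches contain the preceding request. ∎

We call this upper bound the *charge*. The switching rule rests on two observations.

**Observation 1: The initial fill pays for an additive loss.** Theorem 3.6 leaves a margin of $k(H_k-1)$ below $H_k\,\mathrm{OPT}$. An asymmetric switch can stay within this margin. Using the margin in this way, with a random threshold, is due to Skachkov et al. [16]. See also [7] for asymmetric combinations with switching costs.

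**Observation 2: A large loss certifies suboptimality.** If A loses $4k$ misses to FastTier on an interval, then A could be improved on that interval even after paying for two switches. By reacting only to differences of order $k$, we avoid computing the optimum.

Let $A_t$ and $B_t$ be the misses of A and FastTier through request $t$. Set
$$h=k-1+\lfloor k/100\rfloor,\quad q=\lceil2/\varepsilon\rceil,\quad N=24q^2,\quad z_0=N\lceil\log_2(10^4q)\rceil.$$
Let $\Theta=z_0-Y$, where $Y$ is an independent geometric variable with $\Pr[Y\ge y]=(1+1/N)^{-y}$ for integers $y\ge0$.

**Algorithm 3 (Shield&A).** Update both simulations before serving each request.

1. Follow A before the first request $\tau$ with $A_\tau>B_\tau+h$. On request $\tau$, follow FastTier.
2. Divide the later requests into *rounds*. A round ends when $B_t-A_t$ has changed by $4k$ since the round began. It is *won* if the difference rose, and *lost* if it fell. The last round may be incomplete or empty.
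3. Maintain a score $z$, initially zero. Add $q$ after a won round, and subtract $q+1$ after a lost round.
4. During a round, follow A if $z\ge\Theta$, and FastTier otherwise.

The coin flips defining $Y$ are made only when a comparison needs them. This takes at most $z_0$ flips for the first round and $q+1$ for each later round. Victims are maintained in linked lists as in Theorem 3.6. This proves part 4 of Theorem 1.1.

In the rest of this section we condition on the runs of both simulations, which are independent of $\Theta$.

### 4.2 Preserving 1-Consistency

**Proposition 4.2.** *If $\tau$ exists, then $\mathrm A-\mathrm{OPT}>k/100$. Otherwise Shield&A has the same cost as A.*

*Proof.* Consider following FastTier through request $\tau$ and A afterwards. By Lemma 4.1,
$$\mathrm{OPT}\le\mathrm A-(h+1)+(k-1)=\mathrm A-\lfloor k/100\rfloor-1.$$
If $\tau$ does not exist, Shield&A makes exactly the evictions of A. ∎

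Part 1 of Theorem 1.1 follows. It requires A to be optimal only on the whole sequence, and not on its prefixes.

### 4.3 Enhancing Robustness

**Lemma 4.3.** *Let $t$ be the end of any round. The expected charge through $t$, including a change of leader immediately after $t$, is at most $B_t+2(k-1)+k/50$.*

*Proof.* The charge through $\tau$ is at most $B_\tau+h+k-1$. Define
$$\pi(z)=\Pr[\Theta\le z]=\min\{1,(1+1/N)^{z-z_0}\},\qquad
\Phi(z)=\frac{4k}{q+1/2}\sum_{y\le z}\pi(y).$$
For $|y-z|\le q+1$ we have $|\pi(y)-\pi(z)|\le\kappa\pi(z)$, where
$$\kappa=(1+1/N)^{q+1}-1\le\frac{2(q+1)}N\le\frac1{6q}.$$

Consider a complete round that moves the score from $z$ to $z'$. Let $\xi=1$ if it is won and $\xi=-1$ if it is lost, so that $z'-z=(q+\frac12)\xi-\frac12$. The leader changes after the round with probability $|\pi(z')-\pi(z)|$. The expected charge of the round therefore exceeds FastTier's misses by at most $4k\pi(z)(-\xi+\kappa/4)$. Moreover,
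$$\Phi(z')-\Phi(z)\le4k\pi(z)\Bigl(\xi-\frac1{2q+1}+\frac{4\kappa}3\Bigr).$$
These two bounds sum to at most zero, since $2\kappa\le1/(2q+1)$.

An incomplete round has expected excess at most $4k\pi(z)$. This is at most $\Phi(z)$, because $\sum_{y\le z}\pi(y)\ge(N+1)\pi(z)$. A change of leader before the first round costs at most $k\pi(0)$ in expectation. The total expected excess after $\tau$ is thus at most
$$k\pi(0)+\Phi(0)\le100kq\,\pi(0)\le k/100,$$
where we used $\sum_{y\le0}\pi(y)=(N+1)\pi(0)$ and $\pi(0)\le2^{-z_0/N}$. ∎

**Theorem 4.4.** *Shield&A is $H_k$-robust, with the bounds stated in part 2 of Theorem 1.1.*

*Proof.* Let $n$ be the number of requests. If $\tau$ does not exist, the cost is at most $B_n+h$. Otherwise apply Lemma 4.3 with $t=n$. Averaging over the simulations and using Theorem 3.6, the expected cost is at most
$$H_k\,\mathrm{OPT}+k\Bigl(3.02-H_k-\frac2k\Bigr).$$
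The quantity $H_k+2/k$ increases for $k\ge2$ and exceeds $3.05$ at $k=9$. For $2\le k\le8$, the last term is largest at $k=4$, where it is below $1.75$. ∎

**Remark 4.5.** Let $k=2$, and let A evict $a$ and then $c$ on the prefix $a,b,c,a$. This A is optimal on $a,b,c,b$ and on $a,b,c,a,b$. Any algorithm satisfying part 1 must therefore make the same two evictions. It then pays 5 on $a,b,c,a,c$, while $H_2\,\mathrm{OPT}=4.5$. So the additive term cannot be dropped for all $k$ and all A.

Suppose instead that A is optimal on every prefix under perfect predictions, as are the RB-following algorithms of [5]. Set $h=0$ and follow FastTier forever from $\tau$. This variant is 1-consistent, has constant overhead, and costs at most $B_n+k-1$. Since $k-1\le k(H_k-1)$, its expected cost is at most $H_k\,\mathrm{OPT}$ for every $k\ge2$. We do not claim part 3 for it.

### 4.4 Preserving Smoothness

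**Theorem 4.6.** *Shield&A satisfies part 3 of Theorem 1.1.*

*Proof.* If $\tau$ does not exist, the cost is $\mathrm A$. Otherwise let $\ell$ be the number of lost rounds. Following FastTier in exactly these rounds, and A elsewhere, costs at most $\mathrm A-4k\ell+2(k-1)\ell$. Hence $2k\ell\le\mathrm A-\mathrm{OPT}$.

Let $t$ be the end of the last round that starts with score below $z_0$. The first round is such a round. When the chosen round starts, the number of wins minus the number of losses is less than $(\ell+z_0)/q$. As $B_\tau<A_\tau$,
$$B_t-A_t\le\frac{4k(\ell+z_0)}q+4k\le\varepsilon(\mathrm A-\mathrm{OPT})+O(k).$$
All later rounds follow A, because $\Theta\le z_0$. By Lemma 4.3 the expected cost is at most
$$B_t+O(k)+\mathrm A-A_t\le\mathrm{OPT}+(1+\varepsilon)(\mathrm A-\mathrm{OPT})+O(k).$$
By Proposition 4.2, the last term is also $O(\mathrm A-\mathrm{OPT})$. Averaging over the simulations gives both bounds. ∎

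### 4.5 Applications

BlindOracle, LRB and Parrot use next-request-time, binary-label and furthest-in-the-future predictions, respectively. All three are 1-consistent [5]. Theorem 1.1 makes each of them $H_k$-robust while keeping its 1-consistency and its asymptotic running time.

Error bounds transfer as well. If $\eta$ is the total $\ell_1$ error of the predicted request times, BlindOracle costs at most $\mathrm{OPT}+O(\min\{\eta,\ \mathrm{OPT}+\eta/k\})$ [19]. Shield&BlindOracle therefore has competitive ratio at most
$$\min\Bigl\{H_k,\ 1+O\Bigl(\min\Bigl\{\frac\eta{\mathrm{OPT}},\ 1+\frac\eta{k\,\mathrm{OPT}}\Bigr\}\Bigr)\Bigr\}.$$

## 5 Conclusion

Optimal consistency and optimal robustness are compatible with constant worst-case overhead, and classical caching admits an $H_k$-competitive constant-time algorithm. The constants in our construction are large, and we have not evaluated it experimentally. Shield also makes every predictor call that A makes, whereas the applications of Guard need only $O(\mathrm{OPT})$ calls. We leave open whether that bound is compatible with all parts of Theorem 1.1.

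## Appendix A. Proof of Lemma 3.2

We use induction over the operations. Initially the statement is vacuous.

**Open, Insert, Collapse.** After Open, the new kept set is all of $E_G$, which is the only subset of that size. Insert deletes a uniform element of a uniform subset, which leaves a uniform subset. Collapse preserves the statement because the conditional law of the sets above $K_g$ depends on $K_0,\dots,K_g$ only through $K_g$.

**Remove.** Consider a level $g\ge\max\{a,1\}$. Condition on the old history, the old sets $K_0,\dots,K_{g-1}$, and all draws made below level $g$ in this operation. This fixes the incoming page $x\in E_g$ and leaves the old $K_g$ uniform. A redraw thus occurs with probability $c_g/(c_g+j_g)$.

Whether or not it occurs, the rule treats the pages of $E_g\setminus\{x\}$ symmetrically. In both cases the new $K_g$ is therefore a uniform $(j_g-1)$-subset of $E_g\setminus\{x\}$, which is the new $E_g$.

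The redraw probabilities depend only on the old history. Multiplying these conditional laws over $g$ shows that, given the old history and the outcome at level 0, the new chain has the claimed law and is independent of the new redraw indicators. Adding these indicators to the history preserves the statement.

**Extend.** Condition on the history and $K_0,\dots,K_{g-1}$. The old holes of level $g$ form a uniform $c_g$-subset of $E_g$. Given $Z$, the new holes consist of a uniform $(c_g-Z)$-subset of $E_g$ and an independent uniform $Z$-subset of $L$. By the choice of $Z$, they form a uniform $c_g$-subset of $E_g\cup L$.

Now condition also on the old $K_g$ and on the chosen pages. The sets above level $g$ still have their uniform laws, and no $u_i$ belongs to any of $E_{g+1},\dots,E_G$. Replacing each $v_i$ by $u_i$ is thus a bijection from the possible old upper chains to the possible new ones, so it preserves uniformity.

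**Merge.** After Extend, $L_{g+1}$ is empty. Hence $K_{g+1}$ is a uniform subset of a uniform subset of $E_g$, and is itself uniform in $E_g$. The higher levels depend on the deleted set only through $K_{g+1}$. ∎

## Appendix B. Proof of Lemma 3.5

We may assume that $k$ exceeds any fixed constant, since otherwise the state has constant size by Lemma 3.1. The pages of $L_0\setminus K_0$ need not be stored.

### B.1 Sampling from Rectangles

The following structure splits each counter into a periodically refreshed part and a small packed part, as in Dietz [8]. It also uses the alias method [17, 18]: given $r$ nonnegative integer weights with positive sum, one can build in $O(r)$ time a table that samples an index exactly in proportion to its weight in $O(1)$ time.

**Lemma B.1.** *Let $R=O(\log^2k)$. A set of $O(k)$ items with labels in $\{1,\dots,R\}^2$ can be maintained in $O(k)$ space after $O(k)$ initialization time. Insertion, deletion, counting the items in a rectangle, and sampling one of them uniformly each take $O(1)$ worst-case time.*

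*Proof.* Let $b=\lceil(\log_2k)^{1/4}\rceil$.

*A small grid.* First consider a grid of at most $b\times b$ nonnegative counters $n_i$, subject to updates by $\pm1$. For each of its at most $b^4$ subrectangles, we want to report the sum and to sample a cell in proportion to its counter.

Divide the updates into periods of length $P=b^6$. During each period, read every counter once and set $\bar n_i=(n_i-2P)^+$. Then compute the sum and an alias table of the values $\bar n_i$ for every subrectangle. This takes $O(b^6)$ steps, which we spread evenly over the period. The results are used in the next period. In the first period we use $\bar n_i=0$.

At most $2P$ updates occur between reading a counter and the end of the next period. The remainder $n_i-\bar n_i$ therefore stays in $[0,4P]$. All remainders together occupy $O(b^2\log b)=o(\log k)$ bits. We maintain them in one word for the current period and one for the next.

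A shared lookup table of size $k^{o(1)}$ takes such a word, a subrectangle, and an integer $y$. It returns the sum of the remainders in the subrectangle and the cell holding the $y$-th unit of that sum. To sample, choose between the values $\bar n_i$ and the remainders in proportion to their sums. Then use the alias table or the lookup table, respectively.

*The full grid.* Place a $b$-ary tree of constant height on $\{1,\dots,R\}$, padding if necessary. A *box* is a product of two node intervals. Its children are obtained by splitting each side of length greater than one into $b$ parts. Each box other than a single label stores the item counts of its children in a small grid. A label lies in $O(1)$ boxes, so updates take constant time.

Any interval is a disjoint union of $O(1)$ runs of consecutive siblings. Any rectangle is thus a disjoint union of $O(1)$ subrectangles of small grids, which gives its count. To sample, choose one of these in proportion to its count, then choose a child, and descend until a single label is reached.

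Each label keeps its items in an array, where deletion swaps with the last item. The final choice is a uniform array index. Store the arrays in chunks of $\lceil\sqrt k\rceil$ words from a common pool, with an $O(\sqrt k)$-word directory per label. This takes $O(k+R^2\sqrt k)=O(k)$ space. The small grids take polylogarithmic space in total. ∎

### B.2 Representing the Levels

Assign consecutive nonempty intervals of integer *slots* $I_0,\dots,I_G,I_F$ to the levels and to $F$. Let $e_g=\max I_g$, and reserve a last slot $\infty$.

Every page of $K_0\cup L_1\cup\dots\cup L_G\cup F$ is either cached or a hole of exactly one level. Give it a record with label $(\alpha,\beta)$. The slot $\alpha$ lies in the interval of its layer, or in $I_F$. The slot $\beta$ is $\infty$ if the page is cached, and lies in $I_g$ if the page is a hole of level $g$. A page of $L_0\setminus K_0$ has either no record or an *obsolete* record, with both slots in $I_0$. Then
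$$K_g=\{\alpha\le e_g<\beta\},\qquad F=\{\alpha\in I_F\},$$
and for $g\ge1$,
$$L_g=\{\alpha\in I_g\},\qquad E_g\setminus K_g=\{\beta\in I_g\}.$$
All of these sets are rectangles, so Lemma B.1 gives their sizes and uniform samples.

Keep the levels in a linked list with their hole counts, and maintain $m$. The level containing a slot is found by a successor query among the right endpoints. A constant-height $b$-ary tree with one bit mask per node supports these queries, and their updates, in constant time by table lookup.

The operations are implemented as follows.

- **Open** gives $I_F$ to the new level and gives $F$ the next unused slot.
- **Insert** samples one page and sets two labels.
- **Remove** reads from $\beta(p)$ the first level that redraws. This is level 0 if $p$ has no record, and there is none if $\beta(p)=\infty$. It relabels $p$ as a cached page of $F$. A redraw at level $g$ samples $x\in K_g$ and sets $\beta(x)=e_g$. The old value of $\beta(x)$ identifies the next level that redraws. Earlier relabelings in this operation involve only pages outside that level's old kept set, so its rectangle is still correct. The time is $O(1+X)$.
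- **Extend**, with $s=|L|$, obtains $Z$ by drawing $\min\{c_g,s\}$ balls without replacement from an urn of $|E_g|+s$ balls, of which $\max\{c_g,s\}$ are marked. This is valid by the symmetry of the hypergeometric law. It samples the $u_i$ and $v_i$ using temporary deletions, and exchanges their $\beta$-slots. The time is $O(1+\min\{c_g,s\})$.
- **Merge** moves the upper layer by uniting two intervals. By (1), either $s\le c_{g+1}$ or $c_g\le2c_{g+1}$. Its time is thus $O(\min\{c_g,c_{g+1}\})$.
- **Line 2** takes constant time. If $c_G=1$, it unites $I_G$ with $I_F$ and gives $F$ a new slot, which happens at most once per block. If $c_G\ge2$, then $F$ consists of the preceding request only, and it changes that page's $\alpha$-slot.
- **Collapse$(g)$** unites $g+1$ intervals in $O(g)$ time. The holes of these levels become obsolete without being touched.

A block consumes at most two new slots and creates at most $T$ records. We reclaim both by global rebuilding [13]. At the start of each block, take a copy-on-write snapshot. In the background, build from it a second structure that omits obsolete records and contracts each interval to one slot. Replay the subsequent updates on this copy under the new numbering, switch to it, and clear the old one. Setting the label of an omitted page is replayed as an insertion. Contraction changes none of the sets above, since intervals are never split.

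Building and clearing take $O(k)=O(T)$ steps. A sufficiently large constant number of background steps per request and per update therefore completes the rebuild within the block. By Lemma 3.1, $O(\log^2k)$ slots and $O(k)$ records always suffice.

### B.3 Time per Request and per Block

No pair is crowded when a request arrives. If Remove lowers both ranks of a pair, the pair remains uncrowded by (1). Thus only a pair containing level $a$, or the level closed in Line 4, can become crowded.

Mark these at most two levels, and let a merged level inherit the mark. Every crowded pair then contains a marked level, so each iteration of Line 6 inspects at most four pairs. Each Collapse in Line 6 removes a marked level, so a request has at most four Collapse operations in all. Together with Section B.2, this gives time $O(1+W_t)$.

Next, $W_t=O(k)$ for every request. Redraws and collapses contribute $O(G+1)$. A merge with an unmarked level has extra work at most that level's hole count, and each unmarked level is absorbed at most once. At most one merge joins two marked levels. The merges therefore contribute at most twice the number of holes, which is $O(k)$.

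Finally, $w<2k/\theta$ before every request. The extra work of a block is thus $O(k)$ up to and including the first request at which Line 7 fires, or over the whole block if it never fires. After Line 7 fires, there is no closed level until the block ends, and each remaining request has extra work at most one. The block takes $O(k)=O(T)$ steps. ∎
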